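\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bD}{\mat{D}}
\newcommand{\bF}{\mat{F}}
\newcommand{\bG}{\mat{G}}
\newcommand{\bI}{\mat{I}}
\newcommand{\bK}{\mat{K}}
\newcommand{\bM}{\mat{M}}
\newcommand{\bP}{\mat{P}}
\newcommand{\bQ}{\mat{Q}}
\newcommand{\bS}{\mat{S}}
\newcommand{\bY}{\mat{Y}}
\newcommand{\bDe}{\mat{\Delta}}
\newcommand{\bGa}{\mat{\Gamma}}
\newcommand{\bOm}{\mat{\Omega}}
\newcommand{\bPi}{\mat{\Pi}}
\newcommand{\bPsi}{\mat{\Psi}}
\newcommand{\bx}{\bar{x}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf
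Saddle Points and Information Aggregation in Zero-Sum LQG Games with Asymmetric Information and Dependent Types
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study two-player zero-sum linear quadratic Gaussian (LQG) games in discrete time with a finite horizon $T$. The reward is a quadratic form that is strictly concave in the maximizer's actions and strictly convex in the minimizer's. Strategies may be nonlinear and randomized, with at most polynomial growth. For every linear information structure with perfect recall, we prove that a saddle point exists in linear strategies with additive Gaussian noise.
We then solve, up to an error bounded in $T$, the game in which the players receive conditionally independent signals about a static state and observe each other's actions. Its value is the complete-information value plus $\gamma\log T+O(1)$, where $\gamma$ is the value of a static game in which each player chooses a subspace. The solution of the static game yields horizon-independent linear strategies against which no deviation gains more than a constant in total.
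Finally, unless one matrix formed from the reward vanishes, no equilibrium, linear or not, aggregates the signals at the centralized rate. If in addition the state is scalar, the cumulative public estimation error in every equilibrium equals, up to a constant, the error obtained from the signals of one player alone.
\end{abstract}

\section{Introduction}

For a single controller, the linear quadratic Gaussian (LQG) model has an optimal strategy that is linear in the Kalman estimate~\cite{KuVa86}. For two opposing controllers with private measurements, even the existence of a solution is a difficult question. Each player must estimate the estimate of the other, and an action that uses private information also discloses it.

Early work on zero-sum LQG games treats cases in which one player is perfectly informed or has no measurements~\cite{BeHo68,RhLu69}. For noisy measurements on both sides, Willman~\cite{Wi69} derived implicit equations for a linear saddle point. Ba\c{s}ar and Mintz~\cite{BaMi73} found a game in which the optimal strategy is a Gaussian random process. More recent work studies control sharing~\cite{Pa17}, belief corrections from observed actions~\cite{HaXuYa23}, forward-backward and best-response algorithms~\cite{GuShSu26a,GuShSu26b}, and fixed-point equations for impulse responses~\cite{Ba26}. To our knowledge, this literature contains no existence theorem for an arbitrary horizon and arbitrary private measurements on both sides.

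In the non-zero-sum literature, existence is known for generic static games~\cite{LaMaOs18}, and for a class of dynamic games in which beliefs do not depend on strategies~\cite{GuNaLaBa14}. Signaling equilibria with independent types are characterized in~\cite{VaAn16}. Our starting point is the model of Heydaribeni and Anastasopoulos~\cite{HeAn19,HeAn20}, in which types are dependent. In each period, every player receives a new noisy signal of a static state $V$ and takes a public action. They show that under linear strategies a player's own estimate of $V$ summarizes her private information, and they derive backward/forward equations for linear equilibria. They leave open when such equilibria exist and when they have a steady state. Their model also describes social learning~\cite{BiHiWe92}, which raises a third question: how much of the private information becomes public? Myopic agents who announce Gaussian estimates of a scalar state aggregate their signals efficiently~\cite{DeVaZw03,MoOlTa10}, but forward-looking players with opposed interests need not do so.

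In this paper we address the three questions for two-player zero-sum games with a strictly concave-convex reward. We allow all randomized strategies of polynomial growth.

The first contribution is a minimax theorem (Theorem~\ref{th:exist}). Every finite-horizon game of this kind, with centered Gaussian primitives, linear observations and perfect recall, has a saddle point in linear strategies with additive Gaussian noise. The state may move and be controlled, and actions may be observed exactly, with noise, or not at all. No genericity or weak-coupling assumption is needed. In the model of~\cite{HeAn19}, the strategies can be taken linear in the private estimates of $V$ and the past actions, plus noise (Theorem~\ref{th:struct}).

The second contribution is the solution of that model for long horizons (Theorem~\ref{th:value}). In repeated games with finitely many types and actions, private information affects the term of order $T$ in the value~\cite{AuMa95,MeZa71}. Here both players eventually learn $V$, and the contest over information appears at order $\log T$. We find the exact coefficient. It is determined by a unique splitting of the payoff-relevant part of the state into two components, each of which is estimated from the signals of only one player. The splitting gives steady state strategies that are optimal up to a constant for all horizons at once.

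The third contribution concerns all exact equilibria of the same model, including nonlinear ones (Theorem~\ref{th:learn}). The actions always follow the public estimate of $V$, and one linear functional of the cumulative public error covariance is determined up to a constant. Public learning is strictly slower than centralized learning unless the matrix $\bD$ in~\eqref{eq:KD} is zero.

To see the mechanism, suppose that everything is scalar, that player 1 chooses $a_t$ and player 2 chooses $b_t$, and that player 1 receives
\begin{equation}
-(a_t-V)^2+\kappa(b_t-V)^2,\qquad \kappa>1.
\label{eq:example}
\end{equation}
Myopic players would announce their estimates and so pool their signals. A forward-looking player 1 can instead copy her opponent's last action. She then earns $\kappa-1$ times his squared error and teaches him nothing. We will see that this is optimal up to a constant, even if her signals are far better than his.

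Several ingredients of the proofs are known. Following a regularized equilibrium along a homotopy is an idea of Harsanyi~\cite{Ha73}, and the entropy regularizer is that of logit equilibria~\cite{McPa95}. Removing the effect of actions from observations is standard in team theory~\cite{HoCh72}. Replacing a strategy by a Gaussian one with the same second moments is standard in jamming games~\cite{Ba83}. Our steady state strategies play the role that approachability~\cite{Bl56} plays in~\cite{AuMa95}, and we take from~\cite{AuMa95} the idea of bounding the use of information by the variation of the belief martingale. Logarithmic terms in the value of certain finite games appear in~\cite{Za71}.

Section~\ref{sec:model} presents the model and Section~\ref{sec:concept} the solution concept. Sections~\ref{sec:saddle}, \ref{sec:steady} and~\ref{sec:learn} contain the three contributions. Section~\ref{sec:construct} summarizes the constructions, and Section~\ref{sec:concl} concludes.

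\subsection{Notation}
Bold letters denote matrices, a prime denotes transposition, and a semicolon denotes vertical concatenation. Superscripts index players and subscripts index time, with $a_{1:t}=[a_1;\dots;a_t]$. We write $\mat{A}[y]=y'\mat{A}y$. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|$. For a symmetric $\mat{A}$, a subspace is $\mat{A}$-positive, $\mat{A}$-negative or $\mat{A}$-nonnegative if $\mat{A}[y]>0$, $\mat{A}[y]<0$ or $\mat{A}[y]\ge0$, respectively, for all its nonzero vectors. Vectors $y,u$ are $\mat{A}$-orthogonal if $y'\mat{A}u=0$. The letters $c$ and $C$ denote positive constants that may change from line to line. From Section~\ref{sec:steady} on, they depend only on the reward and covariance matrices, and not on the horizon, the period or the strategies.

\section{Model}\label{sec:model}

We use the two-player zero-sum case of the model of~\cite{HeAn19}. The state is $V\sim N(\mat{0},\mat{\Sigma})$ in $\R^{N_v}$. In period $t=1,\dots,T$, player $i\in\{1,2\}$ privately observes
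\begin{equation}
x^i_t=V+w^i_t,\qquad w^i_t\sim N(\mat{0},\bQ^i).
\end{equation}
The state and all noises are independent, and $\mat{\Sigma},\bQ^1,\bQ^2$ are positive definite. We write $\bx^i_t$ and $\bar w^i_t$ for the averages of $x^i_s$ and $w^i_s$ over $s\le t$. The players then simultaneously choose $a_t\in\R^{n_1}$ and $b_t\in\R^{n_2}$, and $z_t=[a_t;b_t]$ becomes public. The history of player $i$ is $h^i_t=(x^i_{1:t},z_{1:t-1})$. Rewards are not observed during play.

In each period, player 2 pays player 1 the amount $\mat{B}[[V;z_t]]$, where $\mat{B}$ is symmetric with blocks $\mat{B}_{vv},\mat{B}_{vz},\mat{B}_{zv},\mat{B}_{zz}$. We assume that
\begin{equation}
\bG:=\mat{B}_{zz}=\begin{bmatrix}-\mat{U}&\mat{X}\\ \mat{X}'&\mat{W}\end{bmatrix},\qquad \mat{U}\succ\mat{0},\quad \mat{W}\succ\mat{0}.
\label{eq:G}
\end{equation}
With $\bM=\mat{W}^{-1}\mat{X}'$ and $\tilde{\mat{U}}=\mat{U}+\mat{X}\mat{W}^{-1}\mat{X}'$, we have
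\begin{equation}
\bG[[\alpha;\beta]]=\mat{W}[\beta+\bM\alpha]-\tilde{\mat{U}}[\alpha].
\label{eq:squares}
\end{equation}
Hence $\bG$ has $n_2$ positive and $n_1$ negative eigenvalues. Define
\begin{equation}
\bK=[\bK^1;\bK^2]=-\bG^{-1}\mat{B}_{zv},\qquad \bD=\bK'\bG\bK.
\label{eq:KD}
\end{equation}
The stage reward equals $(\mat{B}_{vv}-\bD)[V]+\bG[z_t-\bK V]$. Under complete information the players would choose $z_t=\bK V$. If both acted on a state that is wrong by $e$, player 1 would gain $\bD[e]$. The total expected reward under strategies $\sigma$ and $\tau$ is the complete-information value $T\tr((\mat{B}_{vv}-\bD)\mat{\Sigma})$ plus
\begin{equation}
J_T(\sigma,\tau)=\sum_{t=1}^T\E\,\bG[z_t-\bK V].
\label{eq:J}
\end{equation}
We drop the constant and work with $J_T$.

\section{Solution concept}\label{sec:concept}

Each player may randomize by means of a private \emph{seed}, which is a finite-dimensional standard Gaussian vector independent of everything else. A \emph{strategy} gives her action in each period as a Borel function of her history and her seed, with at most polynomial growth. The growth condition ensures that all expectations below are finite for every pair of strategies.

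A \emph{saddle point}, or equilibrium, is a pair $(\sigma,\tau)$ such that
\begin{equation}
J_T(\tilde\sigma,\tau)\le J_T(\sigma,\tau)\le J_T(\sigma,\tilde\tau)
\label{eq:saddle}
\end{equation}
for all strategies $\tilde\sigma,\tilde\tau$. The middle term is the \emph{value}. Every perfect Bayesian equilibrium (PBE) in such strategies is a saddle point, so our statements about all saddle points apply to these PBE. Our existence theorems concern~\eqref{eq:saddle} only, and we do not construct beliefs off the equilibrium path.

\section{Linear Gaussian Saddle Points}\label{sec:saddle}

\subsection{General Information Structures}

The existence proof does not use the special form of the model, so we give it in general. Let $\omega$ be a standard Gaussian vector that collects all primitive randomness. Before acting in period $t$, player $i$ observes $o^i_t$, which is a given linear function of $(\omega,z_{1:t-1})$. Her history consists of her own observations and past actions. Player 1 receives $r(\omega,a,b)$, where $r$ is a quadratic form, $a=a_{1:T}$ and $b=b_{1:T}$. We write $J=\E\,r$. A controlled linear system with linear measurements takes this form once its dynamics are substituted.

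A player can subtract the terms in her own actions from her observations. We may therefore assume that $o^1_t$ is a function of $(\omega,b_{1:t-1})$ and $o^2_t$ is a function of $(\omega,a_{1:t-1})$. Let $\cL^1$ be the vector space of matrices $\bF=[\mat{\Phi}\ \ \bPsi]$ such that, for each $t$, the $t$-th block of $\mat{\Phi}\omega+\bPsi b$ is a linear function of $o^1_{1:t}$. Define $\cL^2$ in the same way. Each $\bPsi$ is strictly block lower triangular. By perfect recall, $\cL^i$ is closed under left multiplication by block lower triangular matrices.

A \emph{linear Gaussian strategy} of player 1 is a pair $(\bF^1,\bOm^1)$ with $\bF^1\in\cL^1$ and $\bOm^1\succeq\mat{0}$. It plays
\begin{equation}
a=\mat{\Phi}^1\omega+\bPsi^1b+\eta^1,
\end{equation}
where $\eta^1\sim N(\mat{0},\bOm^1)$ is generated from the seed. The definition for player 2 is symmetric. Since $\bPsi^2\bPsi^1$ is nilpotent, $J$ is a polynomial in $(\bF^1,\bOm^1,\bF^2,\bOm^2)$.

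\begin{theorem}\label{th:exist}
Suppose that there are $\bF^i_0=[\mat{\Phi}^i_0\ \ \bPsi^i_0]\in\cL^i$, $i=1,2$, such that for all $a\ne0$ and $b\ne0$,
\begin{equation}
r(0,a,\bPsi^2_0a)<0<r(0,\bPsi^1_0b,b).
\label{eq:cond}
\end{equation}
Then the game has a saddle point in which both strategies are linear Gaussian. Conversely, the matrices $\bF^1,\bF^2$ of any such saddle point satisfy~\eqref{eq:cond} with weak inequalities.
\end{theorem}

If $r$ is strictly concave in $a$ and strictly convex in $b$, then~\eqref{eq:cond} holds with $\bF^i_0=\mat{0}$. The proof of the theorem uses two lemmas. The first also holds with the players exchanged.

\begin{lemma}\label{lem:br}
Fix $(\bF^1,\bOm^1)$. Let $a^\circ=\mat{\Phi}^1\omega+\eta^1$ and $\xi=[\omega;a^\circ]$, and define the symmetric matrix $\mat{H}$ by $\mat{H}[b]=r(0,\bPsi^1b,b)$.

(a) There is a smooth bijection $(\bF^2,\bOm^2)\mapsto(\bY,\tilde\bOm)$ of the set of linear Gaussian strategies of player 2, with smooth inverse, such that $\det\tilde\bOm=\det\bOm^2$ and
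\begin{equation}
J=\E\{\mat{H}[\bY\xi]+2(\bY\xi)'\mat{N}\xi\}+\tr(\mat{H}\tilde\bOm)+J_0.
\label{eq:youla}
\end{equation}
Here $\mat{N}$ and $J_0$ do not depend on the strategy of player 2.

(b) Against $(\bF^1,\bOm^1)$, every strategy of player 2 gives the same expected reward as some linear Gaussian strategy.
\end{lemma}

\begin{proof}
Since $a=a^\circ+\bPsi^1b$, we have
\begin{equation}
r(\omega,a,b)=\mat{H}[b]+2b'\mat{N}\xi+r(\omega,a^\circ,0)
\label{eq:expand}
\end{equation}
for some matrix $\mat{N}$.

(a) The matrix $\mat{A}=(\bI-\bPsi^2\bPsi^1)^{-1}$ is block lower triangular with identity diagonal blocks, and $b=\mat{A}(\bF^2\xi+\eta^2)$. Put $\bY=\mat{A}\bF^2\in\cL^2$ and $\tilde\bOm=\mat{A}\bOm^2\mat{A}'$. Then~\eqref{eq:youla} follows from~\eqref{eq:expand}, and $\det\mat{A}=1$. If $\bY_a$ is the block of $\bY$ that multiplies $a^\circ$, then $\mat{A}=\bI+\bY_a\bPsi^1$. This formula defines the inverse map for every $\bY\in\cL^2$.

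(b) Let $o^\circ_t$ be $o^2_t$ evaluated at $(\omega,a^\circ)$. The difference $o^2_t-o^\circ_t$ is a linear function of $b_{1:t-1}$. By induction, under any strategy, $b_t$ is a function of $o^\circ_{1:t}$ and the seed of player 2. Let the $t$-th block of $\bY\xi$ be the $L^2$ projection of $b_t$ on the linear span of $o^\circ_{1:t}$, so that $\bY\in\cL^2$. Each coordinate of $\xi$ is the sum of an element of this span and a centered variable independent of $o^\circ_{1:t}$ and the seed. Hence $\E\{(b-\bY\xi)\xi'\}=\mat{0}$. By~\eqref{eq:expand}, the reward is given by~\eqref{eq:youla}, with $\tilde\bOm$ equal to the second moment matrix of $b-\bY\xi$. Now apply (a).
\end{proof}

\begin{lemma}\label{lem:cont}
Let $f_\lambda(y^1,y^2)$ be smooth in $(\lambda,y^1,y^2)$, where $\lambda\in[0,1]$ and each $y^i$ ranges over a manifold without boundary. Suppose that the set of $(\lambda,y^1,y^2)$ for which $(y^1,y^2)$ is a critical point of $f_\lambda$ is compact. Suppose also that at each such point the Hessian in $y^1$ is negative definite and the Hessian in $y^2$ is positive definite. If $f_0$ has a critical point, then so does $f_1$.
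\end{lemma}

\begin{proof}
Changing the sign of the first block row of the full Hessian gives a matrix with positive definite symmetric part, so the full Hessian is nonsingular. The set of $\lambda$ for which a critical point exists is therefore open, by the implicit function theorem. It is closed by compactness, and it contains $0$.
\end{proof}

We now prove Theorem~\ref{th:exist}.

\begin{proof}
The converse follows from~\eqref{eq:youla}, because $\tr(\mat{H}\tilde\bOm)$ is bounded below only if $\mat{H}\succeq\mat{0}$. We prove existence in four steps.

\emph{Step 1: normalization.} Use $\tilde a=a-\bF^1_0[\omega;b]$ and $\tilde b=b-\bF^2_0[\omega;a]$ as new actions. Each player can convert between her old and new action using her history. Moreover, $z_t-\tilde z_t$ is a linear function of $(\omega,\tilde z_{1:t-1})$. We thus obtain an equivalent game of the same type, with the same linear Gaussian strategies. When $\omega=0$ and $\tilde a=0$, we have $a=\bPsi^1_0b$, and the map $b\mapsto\tilde b$ is invertible. By~\eqref{eq:cond}, the reward is strictly convex in $\tilde b$, and similarly it is strictly concave in $\tilde a$. We may therefore assume that $\bF^1_0$ and $\bF^2_0$ are zero.

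\emph{Step 2: regularization.} Let $r_\lambda=\lambda r+(1-\lambda)(|b|^2-|a|^2)$. Uniformly in $\lambda\in[0,1]$,
\begin{equation}
\begin{aligned}
r_\lambda&\ge c|b|^2-C(|\omega|^2+|a|^2),\\
r_\lambda&\le-c|a|^2+C(|\omega|^2+|b|^2).
\end{aligned}
\label{eq:coercive}
\end{equation}
Fix $\epsilon>0$. For linear Gaussian strategies $\sigma=(\bF^1,\bOm^1)$ and $\tau=(\bF^2,\bOm^2)$ with $\bOm^i\succ\mat{0}$, define
\begin{equation}
f_\lambda(\sigma,\tau)=\E\,r_\lambda+\epsilon\log\det\bOm^1-\epsilon\log\det\bOm^2.
\label{eq:reg}
\end{equation}
Consider a critical point, and use the coordinates $(\bY,\tilde\bOm)$ of Lemma~\ref{lem:br} for player 2. The derivative in $\tilde\bOm$ vanishes, which gives
\begin{equation}
\mat{H}=\epsilon\,\tilde\bOm^{-1}\succ\mat{0}.
\end{equation}
The covariance of $\xi$ is nonsingular because $\bOm^1\succ\mat{0}$. By~\eqref{eq:youla}, $f_\lambda(\sigma,\cdot)$ therefore has a positive definite Hessian in $(\bY,\tilde\bOm)$ everywhere. Thus $\tau$ is its global minimizer. At a critical point, definiteness of the Hessian does not depend on the coordinates. The same argument applies to player 1. Hence every critical point is a global saddle point of $f_\lambda$ and satisfies the Hessian conditions of Lemma~\ref{lem:cont}.

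\emph{Step 3: compactness.} Let $\iota=(\mat{0},\bI)$ be the strategy that plays standard Gaussian noise. At a critical point,
$f_\lambda(\iota,\tau)\le f_\lambda(\sigma,\tau)\le f_\lambda(\sigma,\iota)$.
Under $(\iota,\tau)$ the vector $[\omega;a]$ is standard Gaussian, so $\E|b|^2=\|\bF^2\|^2+\tr\bOm^2$. The symmetric identity holds under $(\sigma,\iota)$. By~\eqref{eq:coercive},
\begin{equation}
\sum_{i=1}^2\left(c\|\bF^i\|^2+c\tr\bOm^i-\epsilon\log\det\bOm^i\right)\le C,
\label{eq:apriori}
\end{equation}
where $c,C$ do not depend on $\lambda$ or $\epsilon$. The function $cy-\epsilon\log y$ is bounded below and tends to infinity as $y\to0$ and as $y\to\infty$. So~\eqref{eq:apriori} confines the critical points to a compact subset of the domain. For $\lambda=0$, the point $\bF^i=\mat{0}$, $\bOm^i=\epsilon\bI$ is critical, since there $\mat{H}=\bI$ and $\mat{N}=\mat{0}$. By Lemma~\ref{lem:cont}, $f_1$ has a saddle point $(\sigma_\epsilon,\tau_\epsilon)$.

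\emph{Step 4: the limit.} Since $\log\det\bOm\le\tr\bOm$, inequality~\eqref{eq:apriori} bounds $(\sigma_\epsilon,\tau_\epsilon)$ uniformly for $\epsilon\le c/2$. Let $(\sigma,\tau)$ be a limit point as $\epsilon\to0$. For any $\tilde\sigma=(\bF,\bOm)$ with $\bOm\succ\mat{0}$,
\begin{equation}
J(\tilde\sigma,\tau_\epsilon)+\epsilon\log\det\bOm\le J(\sigma_\epsilon,\tau_\epsilon)+\epsilon\tr\bOm^1_\epsilon.
\end{equation}
In the limit, $J(\tilde\sigma,\tau)\le J(\sigma,\tau)$. This extends to singular $\bOm$ by continuity, and to all strategies $\tilde\sigma$ by Lemma~\ref{lem:br}(b). The inequality for player 2 is symmetric.
\end{proof}

\subsection{Structured Strategies}

We return to the model of Section~\ref{sec:model} for the rest of the paper. The next theorem shows that its saddle point can be written in terms of the private estimates used in~\cite{HeAn19}. The proof is the usual reduction to a sufficient statistic, as in~\cite{VaSiAn19}.

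\begin{theorem}\label{th:struct}
For every $T$, the game of Section~\ref{sec:model} has a saddle point in which the action of player $i$ in period $t$ is
\begin{equation}
\mat{L}^i_t\hat v^i_t+\mat{R}^i_tz_{1:t-1}+n^i_t.
\end{equation}
Here $\hat v^i_t$ is a linear version of $\E[V|h^i_t]$ under that saddle point, the matrices are deterministic, and the $n^i_t$ are independent, possibly degenerate, centered Gaussian vectors.
\end{theorem}

\begin{proof}
By~\eqref{eq:G} and Theorem~\ref{th:exist}, there is a linear Gaussian saddle point. Put $u^1=a-\bPsi^1b$. Then $u^1_t$ is a linear function of $x^1_{1:t}$ and the seed. Given $V$, the process $u^1$ is independent of the signals and seed of player 2. Against any strategy of player 2, the law of $(V,z_{1:T})$ therefore depends on the strategy of player 1 only through $\bPsi^1$ and the law of $(V,u^1)$.

Now let player 1 instead draw $u^1_t$, with fresh Gaussian noise, from its conditional law given $(\bx^1_t,u^1_{1:t-1})$. Since $\bx^1_t$ is sufficient for $V$, this is also its conditional law given $(V,\bx^1_t,u^1_{1:t-1})$. The next signal is independent of the past given $V$. By induction, the law of $(V,\bx^1_t,u^1_{1:t})$ is unchanged. Doing the same for player 2, we again obtain a saddle point.

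The vectors $u^1_{1:t-1}$ and $u^2_{1:t-1}$ are linear functions of $z_{1:t-1}$. By conditional independence, $\hat v^1_t=\E[V|\bx^1_t,u^2_{1:t-1}]$ equals $t\mat{\Sigma}^1_t(\bQ^1)^{-1}\bx^1_t$ plus a linear function of $u^2_{1:t-1}$, where $\mat{\Sigma}^1_t\succ\mat{0}$ is the posterior covariance. Hence $\bx^1_t$ is a linear function of $(\hat v^1_t,z_{1:t-1})$. The same holds for player 2.
\end{proof}

\section{Steady State}\label{sec:steady}

\subsection{The Splitting Game}

Write $\bD=\bS'\bDe\bS$, where $\bS$ has full row rank $d=\operatorname{rank}\bD$ and $\bDe$ is diagonal, with $d_+$ entries $+1$ and $d_-$ entries $-1$. Let $\bar\bQ^i=\bS\bQ^i\bS'$. If $\bD=\mat{0}$, these matrices are empty and $\gamma=0$ below.

Consider the following static game. Player 1 chooses a $\bDe$-positive subspace $\cV_+\subseteq\R^d$ of dimension $d_+$. Player 2 chooses a $\bDe$-negative subspace $\cV_-$ of dimension $d_-$. The two subspaces are complementary. Let $\bP$ be the projection with range $\cV_-$ and kernel $\cV_+$. It defines an estimate of $\bS V$,
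\begin{equation}
m_t=\bP\bS\bx^1_t+(\bI-\bP)\bS\bx^2_t,
\label{eq:m}
\end{equation}
which takes one component from each player. The reward of the static game is
\begin{equation}
\begin{aligned}
f(\cV_+,\cV_-)&=t\,\E\,\bDe[m_t-\bS V]\\
&=\tr\bDe\big(\bP\bar\bQ^1\bP'+(\bI-\bP)\bar\bQ^2(\bI-\bP)'\big).
\end{aligned}
\label{eq:f}
\end{equation}
We also write it as $f(\bP)$, and we use the same formula for any pair of complementary subspaces.

\begin{lemma}\label{lem:split}
The splitting game has a unique saddle point. With $\mat{Z}=\bP\bar\bQ^1-(\bI-\bP)\bar\bQ^2$, it is the only pair of choices for which
\begin{equation}
(\bI-\bP)'\bDe\mat{Z}\bP'=\mat{0},\qquad \bP'\bDe\mat{Z}(\bI-\bP)'=\mat{0}.
\label{eq:foc}
\end{equation}
\end{lemma}

\begin{proof}
For projections $\bP$ and $\bP+\mat{A}$, expanding~\eqref{eq:f} gives
\begin{equation}
\begin{aligned}
f(\bP+\mat{A})={}&f(\bP)+2\tr(\bDe\mat{Z}\mat{A}')\\
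&+\tr\big(\bDe\mat{A}(\bar\bQ^1+\bar\bQ^2)\mat{A}'\big).
\end{aligned}
\label{eq:fexp}
\end{equation}
The projections with kernel $\cV_+$ form an affine space, with directions $\mat{A}=(\bI-\bP)\mat{\Lambda}\bP$ for arbitrary $\mat{\Lambda}$. For such $\mat{A}\ne\mat{0}$ the last term in~\eqref{eq:fexp} is positive. The projections with range $\cV_-$ have directions $\mat{A}=\bP\mat{\Lambda}(\bI-\bP)$, for which that term is negative. Hence the critical points are given by~\eqref{eq:foc}, and they satisfy the Hessian conditions of Lemma~\ref{lem:cont}. At a critical point, each subspace is the unique best response among \emph{all} complements of the other. Saddle points of a zero-sum game are interchangeable, so there is at most one.

For existence, replace $\bar\bQ^i$ by $\lambda\bar\bQ^i+(1-\lambda)\bI$ and call the reward $f_\lambda$. The strategy sets are open subsets of Grassmannians. At $\lambda=0$, the coordinate subspaces $\cV^0_+$ and $\cV^0_-$ of $\bDe$ satisfy~\eqref{eq:foc}. It remains to check the compactness required by Lemma~\ref{lem:cont}.

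Let critical points $(\lambda_n,\cV^n_+,\cV^n_-)$ converge to $(\lambda,\cV_+,\cV_-)$ in the Grassmannians. The form $\bDe$ is nonnegative on $\cV_+$ and nonpositive on $\cV_-$. In particular, $\cV_-$ is complementary to $\cV^0_+$. For any complement $\cV$ of $\cV_+$ and all large $n$,
\begin{equation*}
f_{\lambda_n}(\cV^n_+,\cV)\ge f_{\lambda_n}(\cV^n_+,\cV^n_-)\ge f_{\lambda_n}(\cV^0_+,\cV^n_-).
\end{equation*}
Letting $n\to\infty$, we see that $f_\lambda$ is bounded below on the projections with kernel $\cV_+$.

Suppose that $\bDe[p]=0$ for some nonzero $p\in\cV_+$. Then $\phi=\bDe p$ is orthogonal to $\cV_+$, by the Cauchy--Schwarz inequality for a semidefinite form. If $\bP$ is a projection with kernel $\cV_+$, then $\phi'\bP=\phi'$, and $\bP+sp\phi'$ is a projection with the same kernel for every real $s$. By~\eqref{eq:fexp},
\begin{equation*}
f_\lambda(\bP+sp\phi')=f_\lambda(\bP)+2s\,(\lambda\bar\bQ^1+(1-\lambda)\bI)[\phi].
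\end{equation*}
This is unbounded below, a contradiction. So $\cV_+$ is $\bDe$-positive, and by symmetry $\cV_-$ is $\bDe$-negative. The limit is therefore a critical point in the domain.
\end{proof}

From now on, $\cV_+$, $\cV_-$, $\bP$ and $m_t$ refer to this saddle point, and
\begin{equation}
\gamma:=f(\bP)=\max_{\cV_+}\min_{\cV_-}f(\cV_+,\cV_-).
\label{eq:gamma}
\end{equation}
If $\bD\succeq\mat{0}$, then $\bP=\mat{0}$ and $\gamma=\tr(\bD\bQ^2)$. If $\bD\preceq\mat{0}$, then $\gamma=\tr(\bD\bQ^1)$. If $\bQ^1$ and $\bQ^2$ are proportional, we can choose $\bS$ so that both $\bar\bQ^i$ are diagonal. The coordinate subspaces then satisfy~\eqref{eq:foc}, and $\gamma$ is the sum of the positive eigenvalues of $\bD\bQ^2$ and the negative eigenvalues of $\bD\bQ^1$.

\subsection{Steady State Strategies and the Value}

We now turn $\cV_+$ into a strategy. Let $\bPi$ be the $\bDe$-orthogonal projection onto $\cV_+$, and let $\bS^+$ be a right inverse of $\bS$. Consider the following subspaces of $\R^{n_1+n_2}$:
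\begin{equation*}
\cZ_0=\{\bK e:\bS e\in\cV_+\},\quad \mathcal{W}=\operatorname{range}\bK\bS^+(\bI-\bPi).
\end{equation*}
Since $\bK'\bG\bK=\bS'\bDe\bS$, the subspace $\cZ_0$ is $\bG$-nonnegative, $\mathcal{W}$ is $\bG$-negative, and the two are $\bG$-orthogonal.

On the $\bG$-orthogonal complement of $\mathcal{W}$, there are coordinates in which $\bG$ is $|y_+|^2-|y_-|^2$ with $y_+\in\R^{n_2}$. In these coordinates $\cZ_0$ is the graph of a contraction defined on a subspace of $\R^{n_2}$. Extend the contraction by zero on the orthogonal complement of that subspace. Its graph $\cZ_+$ is $\bG$-nonnegative, has dimension $n_2$, contains $\cZ_0$, and is $\bG$-orthogonal to $\mathcal{W}$. If $\bD$ is nonsingular, the contraction is strict and $\cZ_+$ is $\bG$-positive.

By~\eqref{eq:squares}, the map $[\alpha;\beta]\mapsto\beta+\bM\alpha$ is injective on $\cZ_+$. Hence there is a matrix $\mat{\Theta}$ such that
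\begin{equation}
\cZ_+=\{[\alpha;\beta]:\alpha=\mat{\Theta}(\beta+\bM\alpha)\}.
\label{eq:graph}
\end{equation}
The \emph{steady state strategy} $\sigma^*$ plays $a_1=0$ and
\begin{equation}
a_{t+1}=\bK^1\bx^1_t+\mat{\Theta}\big(b_t-\bK^2\bx^1_t+\bM(a_t-\bK^1\bx^1_t)\big).
\label{eq:rule}
\end{equation}
Since $\cZ_0\subseteq\cZ_+$, the coefficient of $\bx^1_t$ vanishes on the kernel of $\bP\bS$. Thus~\eqref{eq:rule} uses the signals only through $\bP\bS\bx^1_t$.

The strategy $\tau^*$ is obtained by the same construction after exchanging the players and changing the sign of the reward. This replaces $\bDe$ by $-\bDe$, $\bP$ by $\bI-\bP$, and $\gamma$ by $-\gamma$. Neither strategy depends on $T$ or on $\mat{\Sigma}$.

\begin{theorem}\label{th:value}
In the game of Section~\ref{sec:model}, there is a constant $C$ such that the following hold for every $T$.

(a) For all strategies $\sigma$ and $\tau$,
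\begin{equation}
\begin{aligned}
J_T(\sigma^*,\tau)&\ge\gamma\log T-C,\\
J_T(\sigma,\tau^*)&\le\gamma\log T+C.
\end{aligned}
\end{equation}
Hence the value of $J_T$ is within $C$ of $\gamma\log T$, and no deviation from $(\sigma^*,\tau^*)$ gains more than $2C$.

(b) If $\bD$ is nonsingular, then under $(\sigma^*,\tau^*)$,
\begin{equation}
\sum_{t=1}^T\E|z_t-\bK\bS^{-1}m_t|^2\le C.
\end{equation}
\end{theorem}

Part (a) is the case $t_0=0$ of the following lemma and of its counterpart for player 2. The general case is needed in Section~\ref{sec:learn}.

\begin{lemma}\label{lem:guar}
Let $0\le t_0\le T$. Suppose that player 1 uses any strategy through period $t_0$, plays $0$ in period $t_0+1$, and follows~\eqref{eq:rule} afterwards. Then, against every strategy of player 2,
\begin{equation}
\sum_{t=t_0+1}^T\E\,\bG[z_t-\bK V]\ge\gamma\log\frac{T}{t_0+1}-C.
\end{equation}
\end{lemma}

\begin{proof}
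The case $t_0=T$ is trivial, so let $t_0<T$.

\emph{Step 1: removing the delay.} For $t_0<t<T$, define
\begin{equation*}
\zeta_t=[\,a_{t+1}\,;\,b_t+\bM(a_t-a_{t+1})\,].
\end{equation*}
By~\eqref{eq:graph} and~\eqref{eq:rule}, $\zeta_t-\bK\bx^1_t\in\cZ_+$. In the decomposition~\eqref{eq:squares}, $\bG[\zeta_t-\bK V]$ consists of the positive term of period $t$ and the negative term of period $t+1$. Dropping the positive term of period $T$, we get
\begin{equation}
\sum_{t=t_0+1}^T\bG[z_t-\bK V]\ge\sum_{t=t_0+1}^{T-1}\bG[\zeta_t-\bK V]-\tilde{\mat{U}}[\bK^1V].
\label{eq:shift}
\end{equation}

\emph{Step 2: a bound for one period.} Let $\cG_t$ be the $\sigma$-field generated by the two seeds, $x^2_{1:t}$, $x^1_{1:t_0}$, and $\bP\bS x^1_s$ for $t_0<s\le t$. Both $\zeta_t$ and $m_t$ are $\cG_t$-measurable. Let $\hat v=\E[V|\cG_t]$. Then
\begin{equation}
\E\,\bG[\zeta_t-\bK V]=\E\,\bG[\zeta_t-\bK\hat v]+\E\,\bDe[\bS\hat v-\bS V].
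\label{eq:orth}
\end{equation}
Put $y=m_t-\bS\hat v$. Since $\bS\bx^1_t-m_t\in\cV_+$, the vector $\bK(\bx^1_t-\hat v)$ is the sum of an element of $\cZ_0$ and $\bK\bS^+(\bI-\bPi)y\in\mathcal{W}$. So $\zeta_t-\bK\hat v$ is the sum of an element of $\cZ_+$ and the same element of $\mathcal{W}$. It follows that
\begin{equation*}
\bG[\zeta_t-\bK\hat v]\ge\bDe[(\bI-\bPi)y]=\bDe[y]-\bDe[\bPi y].
\end{equation*}
By~\eqref{eq:f}, $\E\,\bDe[y]+\E\,\bDe[\bS\hat v-\bS V]=\gamma/t$. Also $\bPi y=\E[\chi|\cG_t]$, where
\begin{equation*}
\chi=\bPi(m_t-\bS V)=\bPi\big(\bP\bS\bar w^1_t+(\bI-\bP)\bS\bar w^2_t\big).
\end{equation*}
Substituting in~\eqref{eq:orth},
\begin{equation}
\E\,\bG[\zeta_t-\bK V]\ge\frac{\gamma}{t}-\E\big|\E[\chi|\cG_t]\big|^2.
\label{eq:oneperiod}
\end{equation}

\emph{Step 3: $\chi$ is almost unpredictable.} Each coordinate of $\E[\chi|\cG_t]$ has the form
\begin{equation*}
g=\sum_{s\le t}(\alpha_s'x^1_s+\beta_s'x^2_s),
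\end{equation*}
where $\alpha_s\in\operatorname{range}\bS'\bP'$ for $s>t_0$. Write $\alpha=\sum_{s\le t_0}\alpha_s$, $\bS'\bP'\phi=\sum_{s>t_0}\alpha_s$ and $\theta=\sum_s(\alpha_s+\beta_s)$. Then
\begin{equation*}
\begin{aligned}
t\,\E[\chi g]={}&\bPi\mat{Z}\bP'\phi+\bPi\bP\bS\bQ^1\alpha\\
&+\bPi(\bI-\bP)\bS\bQ^2(\theta-\alpha).
\end{aligned}
\end{equation*}
The first equation in~\eqref{eq:foc} says that the range of $\mat{Z}\bP'$ is $\bDe$-orthogonal to $\cV_+$. So the first term vanishes. Moreover,
\begin{equation*}
\E g^2\ge\mat{\Sigma}[\theta]+\sum_{s\le t_0}\bQ^1[\alpha_s]\ge\frac{c\,(|\theta|+|\alpha|)^2}{t_0+1}.
\end{equation*}
Since $\E g^2$ is a coordinate of $\E[\chi g]$, we obtain
\begin{equation*}
\E g^2\le\frac{C(|\theta|+|\alpha|)}{t}\le\frac{C}{t}\sqrt{(t_0+1)\,\E g^2}.
\end{equation*}
The last term in~\eqref{eq:oneperiod} is therefore at most $C(t_0+1)/t^2$. Its sum over $t>t_0$ is bounded uniformly in $t_0$. Summing~\eqref{eq:oneperiod} and using~\eqref{eq:shift} proves the lemma.
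\end{proof}

It remains to prove Theorem~\ref{th:value}(b).

\begin{proof}
Let $v_t=\bS^{-1}m_t$, $\delta_t=[\alpha_t;\beta_t]=z_t-\bK v_t$ and $\nu_t=\beta_t+\bM\alpha_t$. Since $\bK(v_t-\bx^1_t)\in\cZ_0$, rule~\eqref{eq:rule} reads
\begin{equation*}
\alpha_{t+1}=\mat{\Theta}\nu_t+\bK^1(v_t-v_{t+1}).
\end{equation*}
Put $\Xi=|v_1|^2+\sum_{t\ge1}|v_{t+1}-v_t|^2$. Its expectation is finite, because $\E|\bx^i_{t+1}-\bx^i_t|^2\le C/t^2$.

As $\cZ_+$ is $\bG$-positive, there is $\rho<1$ such that $\tilde{\mat{U}}[\mat{\Theta}\nu]\le\rho\,\mat{W}[\nu]$ for all $\nu$. Hence, with sums over $t\le T$,
\begin{equation*}
\sum_t\tilde{\mat{U}}[\alpha_t]\le\frac{1+\rho}{2}\sum_t\mat{W}[\nu_t]+C\,\Xi.
\end{equation*}
By~\eqref{eq:squares}, this gives $\sum_t\bG[\delta_t]\ge c\sum_t|\delta_t|^2-C\,\Xi$. The same argument for $\tau^*$ gives $\sum_t\bG[\delta_t]\le-c\sum_t|\delta_t|^2+C\,\Xi$. Comparing the two and taking expectations proves the claim.
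\end{proof}

\section{Information Aggregation}\label{sec:learn}

We now consider an arbitrary saddle point, which need not be linear or Gaussian. Define the public estimate and its error covariance by
\begin{equation}
\mu_t=\E[V|z_{1:t}],\qquad \bGa_t=\E[(V-\mu_t)(V-\mu_t)'],
\end{equation}
with $\mu_0=0$. An observer of all the signals would have error covariance $\bQ^0/t+O(t^{-2})$, where
\begin{equation}
\bQ^0=\big((\bQ^1)^{-1}+(\bQ^2)^{-1}\big)^{-1}.
\end{equation}

\begin{theorem}\label{th:learn}
In the game of Section~\ref{sec:model}, there are constants $c,C>0$ such that the following hold for every horizon $T$, every saddle point, and every $1\le t\le T$.

(a) The actions follow the public estimate:
\begin{equation}
\sum_{s=1}^T\E|z_s-\bK\mu_s|^2\le C.
\end{equation}

(b) The public error satisfies
\begin{equation}
\Big|\sum_{s=1}^t\tr(\bD\bGa_s)-\gamma\log t\Big|\le C.
\end{equation}

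(c) If $\bD\ne\mat{0}$, then
\begin{equation}
\sum_{s=1}^t\tr(\bK\bGa_s\bK')\ge\big(\tr(\bK\bQ^0\bK')+c\big)\log t-C.
\end{equation}
\end{theorem}

For a scalar state with $\bD\neq0$, part (b) says that $\sum_{s\le t}\bGa_s=\bQ^i\log t+O(1)$, where $i=2$ if $\bD>0$ and $i=1$ if $\bD<0$. The leading term does not depend on the precision of the other player's signals.

\begin{proof}
Let $(\sigma,\tau)$ be a saddle point.

\emph{Part (a).} Fix a period $s$ and a bounded Borel function $g=g(z_{1:s-1},a_s)$ with values in $\R^{n_1}$. Let $\tilde\sigma$ play $a_s+g$ when $\sigma$ prescribes $a_s$, and then continue as if it had played $a_s$. Let $\tilde\tau$ agree with $\tau$ through period $s$, and then continue as if player 1 had played $a_s+g$ in place of her actual action $a_s$.

Signals do not depend on actions. So $(\tilde\sigma,\tau)$ and $(\sigma,\tilde\tau)$ produce the same actions, except for that of player 1 in period $s$. By~\eqref{eq:saddle}, $J_T(\tilde\sigma,\tau)\le J_T(\sigma,\tilde\tau)$. Therefore, under the equilibrium law,
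\begin{equation*}
\E\,\bG[z_s+[g;0]-\bK V]\le\E\,\bG[z_s-\bK V].
\end{equation*}
Scaling $g$ gives $\E\{[g;0]'\bG(z_s-\bK V)\}=0$. By truncation, this extends to square integrable $g$. In the same way, $\E\{[0;g]'\bG(z_s-\bK V)\}=0$ for square integrable $g(z_{1:s-1},b_s)$.

Let $\delta=[\alpha;\beta]=z_s-\bK\mu_{s-1}$. Apply the two identities with $g=-\alpha$ and $g=\beta$, and add them. The terms in $\mat{X}$ that involve both $\alpha$ and $\beta$ cancel. Since $\delta$ is a function of $z_{1:s}$, we may replace $V$ by $\mu_s$. This yields
\begin{equation*}
\E\{\mat{U}[\alpha]+\mat{W}[\beta]\}=\E\{[-\alpha;\beta]'\bG\bK(\mu_s-\mu_{s-1})\}.
\end{equation*}
Hence $\E|\delta|^2\le C\,\E|\mu_s-\mu_{s-1}|^2$, and the same bound holds for $\E|z_s-\bK\mu_s|^2$. As $\mu_s$ is a martingale, $\sum_s\E|\mu_s-\mu_{s-1}|^2\le\tr\mat{\Sigma}$. This proves (a).

\emph{Part (b).} Let $\pi_s=\E\,\bG[z_s-\bK V]$. Either player can follow her equilibrium strategy through period $t_0$ and then switch as in Lemma~\ref{lem:guar}. Neither deviation is profitable, so
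\begin{equation}
\Big|\sum_{s=t_0+1}^T\pi_s-\gamma\log\frac{T}{t_0+1}\Big|\le C,\qquad 0\le t_0\le T.
\label{eq:tail}
\end{equation}
Subtracting the cases $t_0=0$ and $t_0=t$ gives $|\sum_{s\le t}\pi_s-\gamma\log t|\le C$. Finally,
$\pi_s=\E\,\bG[z_s-\bK\mu_s]+\tr(\bD\bGa_s)$,
and the first terms have a bounded absolute sum by (a).

\emph{Part (c).} The idea is that if the actions followed the pooled estimate, one player would profit from biasing it. By symmetry, assume that $\bD$ has a positive eigenvalue. Let
\begin{equation*}
\hat x_s=\bQ^0\big((\bQ^1)^{-1}\bx^1_s+(\bQ^2)^{-1}\bx^2_s\big).
\end{equation*}
We claim that there is $c_0>0$ such that, for all $t\geq1$, all $T\ge2t$ and all saddle points,
\begin{equation}
\sum_{s=t+1}^{2t}\E|z_s-\bK\hat x_s|^2\ge c_0.
\label{eq:window}
\end{equation}
Call the periods $t<s\le2t$ the window. Sums without limits below are over the window.

Any strategy of player 1 that agrees with $\sigma$ through period $t$ has expected reward at most $C_1$ in the window against $\tau$, for some constant $C_1$. Otherwise she could follow it by the strategy of Lemma~\ref{lem:guar} with $t_0=2t$, and this would be a profitable deviation by~\eqref{eq:tail}.

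Suppose that the left side of~\eqref{eq:window} tends to zero along a sequence of choices of $t$, $T$ and saddle point. Fix $e$ with $\bD[e]>0$, and put $h=\bQ^1(\bQ^0)^{-1}e$. Let $\tilde z_s=[\tilde a_s;\tilde b_s]$ be the play when, during the window, player 1 feeds $\sigma$ the false signals $x^1_s+h/\sqrt t$. The pooled estimate computed from these signals is
\begin{equation*}
\tilde x_s=\hat x_s+\frac{s-t}{s\sqrt t}\,e.
\end{equation*}
Since $\sum(s-t)^2/(s^2t)\ge1/12$, we have
\begin{equation}
\E\sum\bD[\tilde x_s-V]\ge\bD[e]/12-C.
\label{eq:bias}
\end{equation}
The joint law of the inputs of the two strategies under this deviation has a density with respect to their equilibrium law. The second moment of the density is at most $\exp((\bQ^1)^{-1}[h])$, which does not depend on $t$. By the Cauchy--Schwarz inequality, along the sequence,
\begin{equation*}
\varepsilon:=\sum|\tilde z_s-\bK\tilde x_s|^2\to0\quad\text{in probability}.
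\end{equation*}
Also, $\Xi:=\sum(|\tilde x_s-V|^2+|\bx^1_s-V|^2)$ satisfies $\E\,\Xi^2\le C_e$, where $C_e$ depends on $e$ but not on $t$.

We add a safeguard against rare large losses. Fix $L\ge1$. Player 1 plays $\tilde a_s$ as long as
\begin{equation*}
\sum_{u=t+1}^{s}|\tilde a_u-\bK^1\bx^1_u|^2\le2+4\|\bK^1\|^2L.
\end{equation*}
From the first violation to the end of the window, she plays $\bK^1\bx^1_s$. By~\eqref{eq:squares}, her reward in the window is always at least $-C(L+\Xi)$.

On the event $\mathcal{A}=\{\Xi\le L,\ \varepsilon\le L^{-2}\}$ there is no violation, and her reward is at least $\sum\bD[\tilde x_s-V]-C/\sqrt L$. Since $|\sum\bD[\tilde x_s-V]|\le C\,\Xi$, inequality~\eqref{eq:bias} shows that her expected reward in the window is at least
\begin{equation*}
\bD[e]/12-C-C\,\E\{(L+\Xi)\mathbf{1}_{\mathcal{A}^c}\},
\end{equation*}
where $C$ does not depend on $e$ or $L$. Along the sequence, $\limsup\mathbb{P}(\mathcal{A}^c)\le C_e/L^2$. So the upper limit of the last expectation is at most $2C_e/L$. Choosing first $\bD[e]$ and then $L$ large makes the reward exceed $C_1$. This contradiction proves~\eqref{eq:window}.

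To finish, let $\hat v_s=\E[V|x^1_{1:s},x^2_{1:s}]$. Then $\E|\hat v_s-\hat x_s|^2\le C/s^2$, and
\begin{equation*}
\tr(\bK\bGa_s\bK')=\E|\bK(\mu_s-\hat v_s)|^2+\E|\bK(\hat v_s-V)|^2.
\end{equation*}
The second term is at least $\tr(\bK\bQ^0\bK')/s-C/s^2$. The first is at least
\begin{equation*}
\tfrac13\E|z_s-\bK\hat x_s|^2-\E|z_s-\bK\mu_s|^2-C/s^2.
\end{equation*}
Summing over $s\le t$, and using (a) and~\eqref{eq:window} on dyadic windows, proves (c).
\end{proof}

\section{Constructing the Strategies}\label{sec:construct}

The proofs give the following two procedures.

\subsection{Finite Horizon Saddle Point}
\begin{itemize}
\item Fix $\epsilon>0$, and start at $\lambda=0$ with $\bF^i=\mat{0}$ and $\bOm^i=\epsilon\bI$.
\item Follow the critical point of~\eqref{eq:reg} to $\lambda=1$. The Hessian is nonsingular along the whole path.
\item Take a limit point as $\epsilon\to0$.
\item For the model of Section~\ref{sec:model}, regress $u^i_t$ on $(\bx^i_t,u^i_{1:t-1})$ to obtain the form of Theorem~\ref{th:struct}.
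\end{itemize}

\subsection{Steady State Strategies}
\begin{itemize}
\item Compute $\bK$ and $\bD$ from~\eqref{eq:KD}, and factor $\bD=\bS'\bDe\bS$.
\item Solve~\eqref{eq:foc} for $\bP$ by following the path in the proof of Lemma~\ref{lem:split}.
\item Extend $\cZ_0$ to $\cZ_+$, and read $\mat{\Theta}$ from~\eqref{eq:graph}.
\item Play~\eqref{eq:rule}. The steps for player 2 are symmetric.
\end{itemize}
All matrices are computed off-line, at a cost that does not depend on $T$. In the example~\eqref{eq:example}, we have $\bK=[1;1]$, $\bD=\kappa-1$ and $\gamma=(\kappa-1)\bQ^2$. The procedure gives
\begin{equation}
a_{t+1}=b_t,\qquad b_{t+1}=\bx^2_t+(a_t-\bx^2_t)/\kappa.
\end{equation}
Player 2 puts just enough weight on his opponent's last action to offset what she would gain from using her signals.

\section{Conclusion}\label{sec:concl}

We proved that finite-horizon two-player zero-sum LQG games with perfect recall and a strictly concave-convex reward have linear Gaussian saddle points. For a static state with conditionally independent signals and public actions, we determined the value up to a constant and gave steady state strategies that attain it up to a constant. We also showed that, when $\bD\ne\mat{0}$, every equilibrium of that game aggregates information at less than the centralized rate.

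Three questions remain open. When $\bD$ is indefinite, Theorem~\ref{th:learn} determines only one linear functional of the cumulative public error, and we do not know whether every exact equilibrium approaches the splitting~\eqref{eq:m}. We also do not know whether the saddle point of Theorem~\ref{th:struct} can always be completed to a PBE. Finally, our arguments use the zero-sum property throughout, and they do not settle the questions of~\cite{HeAn19} for non-zero-sum games.

\end{document}
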